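# Unsupervised Classification with Unequal Covariances: Exact Minimax Limits and the Price of Affine Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest misclassification error attainable from $n$ unlabeled observations of a $K$-component Gaussian mixture in dimension $d\sim\kappa n$, $0<\kappa<1$, when its affine coordinates are unknown. The components overlap, in the sense that their Hellinger affinities stay away from zero. Their covariances may differ in all $d$ directions, finitely many of them by a non-vanishing amount. For all but countably many $\kappa$, the minimax error converges to the value of an explicit finite-dimensional variational problem. The formula couples a projection learned from the sample with a channel carried by leverage scores. We also determine the best error of affine-invariant rules, a class that includes likelihood fitting with a Hellinger barrier. **The two limits differ.** For two components the difference is governed by a majorization problem for the spectrum of $\Sigma_1-\Sigma_2$. A procedure that breaks affine invariance can therefore beat every invariant one, even in the worst case.

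## 1. Introduction

Fokoué (2026) regularizes the Gaussian mixture likelihood with a barrier built from the Hellinger affinities between components. In his experiments with overlapping components and a few observations per dimension, neither this method nor EM classifies much better than chance. He interprets this as a limit that regularization cannot remove.

This raises two questions. What is the limit, when each component has its own covariance? And can the choice of regularization affect it? The likelihood and the affinities are both unchanged by affine maps, so the second question asks whether it pays to give up that symmetry.

We make three contributions.

1. We find the limiting minimax error over all procedures, for any number of components and covariance differences of full rank (Theorem 1).
2. We find the limiting error of the best affine-invariant procedure (Theorem 2).
3. We show that the second can be strictly larger, and for two components we express both through the spectrum of $\Sigma_1-\Sigma_2$ (Corollary 3).

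**The role of unequal covariances.** Many small covariance differences are individually impossible to learn. Their partial traces nevertheless shift the leverage scores of the observations. We show that these scores behave as a Gaussian observation of the label that is independent of the macroscopic geometry of the sample. We then construct a prior under which nothing else about the small differences is useful.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 states the theorems. Section 5 treats two components. Sections 6 and 7 discuss the results. All proofs are in the Appendix.

## 2. Related Work

### 2.1 Known covariance

For spherical mixtures, exact limits with $d\asymp n$ were predicted by Lesieur et al. (2016) and proved by Miolane (2017). Couillet and Benaych-Georges (2016) showed that kernel spectral clustering can exploit trace differences of order $\sqrt d$. These results use a given Euclidean structure, which is absent here.

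### 2.2 Unknown covariance

The closest work is Davis, Díaz and Wang (2021). For two components with a common unknown covariance, they reduce the data to their column space and attain the Bayes error exponent when $n\gg d\log n$ and the separation diverges. Mao and Wein (2021) study the related planted-vector problem. Chen and Zhang (2021) and Huang and Gu (2025) obtain minimax error exponents for anisotropic mixtures. Bui (2026) obtains estimation rates under a common unknown covariance.

### 2.3 Invariance and minimaxity

The Hunt–Stein theorem applies to the triangular group but not to the general linear group (Bondar and Milnes, 1981). James and Stein (1961) used the triangular group to improve on invariant covariance estimators. The gap found here is a counterpart of theirs for unsupervised classification.

### 2.4 Methods

Our auxiliary finite-rank computation combines the interpolation of Guerra (2003) with the cavity scheme of Aizenman, Sims and Starr (2003), as do Lelarge and Miolane (2019). Perturbation by weak side information follows Montanari (2008). Lemma 4 is a version of the projection principle of Diaconis and Freedman (1984).

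**Summary.** The results above either use a known Euclidean structure or determine rates and exponents. We obtain the error itself for overlapping components with unknown, unequal covariances.

## 3. Definition of the Problem

### 3.1 Model and notation

Fix $K$ and weights $\pi_a>0$. For each $d$, let
$$P_d=\sum_{a=1}^K\pi_aN(\mu_a,\Sigma_a)$$
be a mixture on $\mathbb R^d$, standardized to have mean $0$ and covariance $I$. Let $(z_i,X_i)$ be independent label–point pairs from it. We observe $AX_i+b$ for $1\le i\le n$, where $A\in GL_d$ and $b\in\mathbb R^d$ are unknown.

A *rule* turns the sample into a classifier $\hat g$, possibly randomized. Its loss on a new point is
$$\min_{\sigma}\mathbb P\{\hat g(AX_0+b)\ne\sigma(z_0)\mid\hat g\},$$
where $\sigma$ ranges over permutations of the labels. Let $\mathcal R_{n,d}$ be the infimum over rules of the supremum over $(A,b)$ of the expected loss. Rules may depend on $P_d$.

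A rule is *invariant* if its prediction is unchanged in law when one invertible affine map is applied to the sample and the new point. Let $\mathcal R^{\rm inv}_{n,d}$ be the infimum over invariant rules. These include EM from an equivariant start, and any equivariant optimizer of Fokoué's objective without its optional scale term.

Throughout, $d/n\to\kappa\in(0,1)$, $\delta=1-\kappa$, and $\|\cdot\|$ is the operator norm. Put $B_a=\Sigma_a-\sum_c\pi_c\Sigma_c$. For an orthogonal matrix $O$, define a $K\times K$ matrix by
$$\Theta_d(O,\kappa)_{ac}=\frac12\sum_{j=1}^d\Big(1-\frac{\kappa j}d\Big)^2(O^\top B_aO)_{jj}(O^\top B_cO)_{jj}.$$

**Assumption 1.**

(i) (Overlap) The Hellinger affinities between components are bounded away from $0$.

(ii) (Finitely many outliers) For a fixed $r\ge1$ there are $m_a\in\mathbb R^r$ and $S_a\succ0$ with $|\mu_a-(m_a,0)|\to0$ and $\|\Sigma_a-S_a\oplus I\|\to0$.

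(iii) (Convergence) The limits $\tau_a=\lim\operatorname{tr}B_a/\sqrt d$ exist. For each $\kappa$, the sets $\{\Theta_d(O,\kappa):O\text{ orthogonal}\}$ have a Hausdorff limit $\mathcal S(\kappa)$.

(iv) (Weights) Two sets of labels with the same total weight carry the same multiset of weights.

Given (ii), the formula for the Gaussian affinity shows that (i) is equivalent to $\|\Sigma_a-I\|_F=O(1)$. The rank of $B_a$ is unrestricted, and the $B_a$ need not commute. By compactness, (iii) holds along a subsequence of any sequence satisfying (i) and (ii). Condition (iv) holds for $K=2$, for equal weights, and for almost all weights. It is used only in the upper bounds.

### 3.2 The limiting channel and its objective

Let $z\sim\pi$ and $Y\mid z\sim N(m_z,S_z)$. Then $\mathbb EY=0$ and $\mathbb EYY^\top=I_r$. Given $\Gamma\succeq0$ and $\Theta\succeq0$, choose vectors $t_a$ with Gram matrix $\Theta$ and set
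$$Y_\Gamma=\Gamma^{1/2}Y+Z,\qquad R=t_z+Z',$$
with independent standard Gaussian noises. Let $e(\Gamma,\Theta)$ be the Bayes error for predicting $z$ from $(Y_\Gamma,R)$. It is continuous, and nonincreasing in both arguments in the positive semidefinite order. Define
$$\Phi(\Gamma)=\frac\delta2\log\det(I+\Gamma/\delta)-I(Y;Y_\Gamma\mid R),\qquad
\mathcal E(\kappa,\Theta)=\min_{\Gamma\in\arg\max\Phi}e(\Gamma,\Theta).$$
The mutual information is at least $\frac12\sum_a\pi_a\log\det(I+\Gamma S_a)$. Hence maximizers exist and are bounded uniformly in $\Theta$.

## 4. Main theoretical results

**Theorem 1 (Exact minimax error).** *Under Assumption 1, the function*
$$\mathcal M(\kappa)=\sup_{\Theta\in\mathcal S(\kappa)}\mathcal E(\kappa,\Theta)$$
*is nondecreasing, and*
$$\mathcal M(\kappa-)\le\liminf\mathcal R_{n,d}\le\limsup\mathcal R_{n,d}\le\mathcal M(\kappa+).$$
*In particular, $\mathcal R_{n,d}\to\mathcal M(\kappa)$ for all but countably many $\kappa$.*

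**Theorem 2 (Exact error of invariant rules).** *Under Assumption 1, the same statements hold for $\mathcal R^{\rm inv}_{n,d}$ with $\mathcal M$ replaced by*
$$\mathcal M^{\rm inv}(\kappa)=\mathcal E\Big(\kappa,\frac{1-\kappa}2\,\tau\tau^\top\Big).$$
*If $\tau=0$, the two limits agree for all but countably many $\kappa$.*

Thus an invariant rule extracts one number per component, the trace, from the small covariance differences. A general rule extracts their diagonal profile in a basis chosen by the adversary.

## 5. Two-component specialization

### 5.1 A majorization formula

For $K=2$, the channel $R$ depends only on $\theta=|t_1-t_2|^2$, and we write $\mathcal E(\kappa,\theta)$. Let $\mathcal P_d$ be the convex hull of the permutations of the eigenvalue vector of $\Sigma_1-\Sigma_2$. Put $\tau_*=\tau_1-\tau_2$.

**Corollary 3 (The price of invariance).** *For all but countably many $\kappa$, the minimax and invariant limits are $\mathcal E(\kappa,\theta)$ and $\mathcal E(\kappa,\theta^{\rm inv})$, where*
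$$\theta=\lim_{d\to\infty}\min_{\beta\in\mathcal P_d}\frac12\sum_{j=1}^d\Big(1-\frac{\kappa j}d\Big)^2\beta_j^2,\qquad\theta^{\rm inv}=\frac{\delta\tau_*^2}2.$$
*We have $\theta\ge\theta^{\rm inv}$. Equality holds exactly when the Euclidean distance from $\mathcal P_d$ to the vector $\beta_j^*=\delta\tau_*d^{-1/2}(1-\kappa j/d)^{-2}$ tends to zero.*

### 5.2 Three examples

All three have equal weights.

**A difference in scale.** Let the means coincide and let $\Sigma_1=(1+\tau_*/\sqrt d)\Sigma_2$. The limiting error is $\mathbb P\{N(0,1)>|\tau_*|\sqrt{c/8}\}$, with $c$ as follows.

| Procedure | $c$ | Error at $\tau_*=6$, $\kappa=2/3$ |
|---|---|---|
| Parameters known | $1$ | 1.7% |
| Minimax | $1-\kappa+\kappa^2/3$ | 7.1% |
| Best invariant | $1-\kappa$ | 11.0% |

As $\kappa\uparrow1$, every invariant rule falls to chance level, while the minimax rule keeps a third of the squared signal.

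**A difference in location.** Let the covariances coincide and the means be at Mahalanobis distance $1$. If $d\sim\kappa n$ with $\kappa\ge1/1800$, the minimax error tends to $1/2$. No regularizer improves on guessing in the worst case, even with 1800 observations per dimension.

**Both differences.** Add any scale difference $\tau_*\ne0$ to the previous example. Then $\Phi'(0)=\frac12\operatorname{Var}\mathbb E[Y\mid R]>0$, so every maximizer is positive for every $\kappa<1$. The leverage scores make the direction of the means partly learnable.

## 6. Discussion

### 6.1 What the limits show

Poor classification in this regime can have two causes. The sample may lack the information, as in the location example. Or an invariant procedure may discard information that is present, as in the scale example. Changing an affinity barrier addresses neither cause, whereas using a fixed ordering of the coordinates addresses the second.

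### 6.2 Limitations

The rules in the upper bounds take exponential time and use the shape of $P_d$. We do not treat $d\ge n$, vanishing affinities, or infinitely many non-vanishing eigenvalues of $B_a$. The minimax bound ranges over all $A$, so prior knowledge such as sparsity or good conditioning may allow smaller error.

## 7. Conclusion

For overlapping Gaussian components in proportional dimension, the best unsupervised error is determined by a finite-dimensional channel. Unequal covariances enter through finitely many outlying directions and a weighted diagonal profile. Invariant rules see only the trace of that profile and are in general not minimax.

## Appendix A. Technical Proofs

Observations are the rows of data matrices. We write $\gamma$ for standard Gaussian laws, $P_V$ for the projection onto $V$, $P^\perp=I-P$, and $p=d-r$. "With high probability" is abbreviated whp.

### A.1 Preliminary Lemmas

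We use four standard facts.

**(F1)** The singular values of the standardized data matrices below lie in $[c\sqrt n,C\sqrt n]$ whp. This follows from a net argument, since $\kappa<1$. A standard Gaussian matrix has $\mathbb E\|\mathbf G^+\|=O(n^{-1/2})$. For matrices of full column rank,
$$\|\mathbf X^+-\mathbf G^+\|\le2\|\mathbf X^+\|\|\mathbf G^+\|\|\mathbf X-\mathbf G\|,$$
and the same holds with Frobenius norms on the two differences (Wedin, 1973). A perturbation of norm $o(\sqrt n)$ moves the projection onto the column space by $o(1)$.

**(F2)** A 1-Lipschitz function on $\prod_lSO(n_l)$ is sub-Gaussian with variance proxy $C/\min_l n_l$. For Haar $O\in SO(j)$,
$$\mathbb E\big(x^\top OMO^\top y-x^\top y\operatorname{tr}M/j\big)^2\le C\|M\|_F^2|x|^2|y|^2/j^2.$$
See Meckes (2019) for concentration and Haar moments. They also give the following. Let $P$ be a uniform projection of rank $(1-u)n$, and let $D$ be symmetric with $\|D\|\le C$ and $\operatorname{tr}D=o(n)$. Then, outside probability $e^{-c_\epsilon n^2}$,
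$$\big|\|PDP\|_F^2-(1-u)^2\|D\|_F^2\big|\le\epsilon n.\tag{1}$$

**(F3)** We have $\nabla_\Gamma I(Y;Y_\Gamma\mid T)=\frac12\mathbb E\operatorname{Cov}(Y\mid Y_\Gamma,T)$. For a Gaussian observation with scalar signal-to-noise ratio $h$, the posterior covariance $C_h$ satisfies $\frac d{dh}\mathbb E\operatorname{tr}C_h=-\mathbb E\|C_h\|_F^2$ (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009).

**(F4)** If ${\rm KL}(\mathbb P\|\mathbb P')=o(n)$, then $\log(d\mathbb P/d\mathbb P')=o_{\mathbb P}(n)$, and events of $\mathbb P'$-probability $e^{-cn}$ are negligible under $\mathbb P$. By Markov's inequality, $\log(d\mathbb P/d\mathbb P')\ge-o_{\mathbb P}(n)$ for any measure $\mathbb P'$ of mass at most $e^{o(n)}$. Likewise, passing to a statistic increases a log likelihood ratio by at most $o_{\mathbb P}(n)$.

**Lemma 4 (Conditional projection limit).** *Let $U$ be a random orthonormal $r$-frame in an $\mathcal F$-measurable space $V$. Put $\bar U=\mathbb E[U\mid\mathcal F]$ and $Q=\bar U^\top\bar U$. Suppose $U^\top U'-Q\to0$ in probability, where $U'$ is a conditionally independent copy. Let $x$ be an independent standard Gaussian vector in $V$. Then for $f\in L^1(\gamma)$,*
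$$\mathbb E\big|\mathbb E[f(U^\top x)\mid\mathcal F,x]-\mathbb E_Zf(\bar U^\top x+(I-Q)^{1/2}Z)\big|\to0.$$

*Proof.* For $f(w)=e^{i\langle s,w\rangle}$, the mean square of the difference is
$$e^{-|s|^2}\,\mathbb E\big[e^{s^\top U^\top U's}-2e^{s^\top U^\top\bar Us}+e^{s^\top Qs}\big]\to0.$$
These functions span a dense subspace of $L^1(\gamma)$, and both operators are $L^1$ contractions. ∎

**Lemma 5 (Transport in any norm).** *Let $\mu=e^{-\mathcal U}\gamma$ be a probability measure with $e^{-\mathcal U}\in W^{1,2}(\gamma)$. For any norm, there is a coupling of $G\sim\mu$ and $G^0\sim\gamma$ with $\mathbb E\|G-G^0\|\le\mathbb E_\mu\|\nabla\mathcal U\|$.*

*Proof.* Let $\varphi$ be 1-Lipschitz for this norm, and let $\xi,\xi_s$ be standard Gaussian vectors with correlation $s$. The Gaussian covariance identity gives
$$\mathbb E_\mu\varphi-\mathbb E_\gamma\varphi=\int_0^1\mathbb E\langle\nabla\varphi(\xi_s),\nabla e^{-\mathcal U}(\xi)\rangle\,ds\le\mathbb E_\mu\|\nabla\mathcal U\|.$$
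Apply Kantorovich duality. ∎

### A.2 A finite-rank reference experiment

Let $\mathbf Y$ have independent rows $Y_i$ as in Section 3.2. Let $\mathbf G$ be an independent standard Gaussian $n\times p$ matrix. The *reference experiment* observes $V=\operatorname{col}(\mathbf Y,\mathbf G)$ and side observations $T_i$, generated independently across rows.

Each $T_i$ is the output of a fixed channel applied to $z_i$, which we call a *label channel*. It may be accompanied by a Gaussian observation $\Lambda^{1/2}Y_i+Z_i$. In either case, the conditional density $\nu_T$ of $Y$ is continuous, positive and bounded by a constant. Let $\Phi_T$ be $\Phi$ with $T$ in place of $R$, and put $\Phi_T^*=\max\Phi_T$.

Put $S=\mathbf Y^\top\mathbf Y$ and $U=\mathbf YS^{-1/2}$. Then $\mathbb E\|U-\mathbf Y/\sqrt n\|_F^2\to0$. Every fixed moment of $\|S/n\|$ and $\|nS^{-1}\|$ is eventually bounded, the latter because $Y$ has an independent nondegenerate Gaussian summand.

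For an additional observation $\xi=\mathbf Y\Lambda^{1/2}+\mathbf Z$, let $\mathcal F=\sigma(V,T,\xi)$ and define $Q$ as in Lemma 4. Set
$$D(n,d,\Lambda)=\mathbb E\,{\rm KL}\big({\rm law}(V,\xi\mid T)\,\|\,{\rm uniform}\otimes\gamma\big).$$
Comparison with a standard Gaussian $\mathbf Y$ shows that $D=O(n)$.

**Proposition 6.** *We have $D(n,d,0)/n\to\Phi_T^*$.*

*Suppose also that $\Phi_T$ has a unique maximizer $\Gamma$, and fix $0<\alpha<1$. There are $n'\in[\alpha n,n]$, $d'=\kappa n'+o(n)$ and $h\le n^{-1/2}$ such that, in the experiment $(n',d',hI)$, both $Q$ and $U^\top\bar U$ converge in probability to $\Gamma(\delta I+\Gamma)^{-1}$.*

*Proof.* Write $J(Q)=-\frac12[\log\det(I-Q)+\operatorname{tr}Q]$.

**Step 1: Removing a dimension.** Write $V_j$ for $V$ when its dimension is $j$. Under both the reference law and the uniform law, $V_j$ arises from $V_{j-1}$ by adding an independent uniform direction. Hence $D(n,j-1,\Lambda)-D(n,j,\Lambda)$ is the conditional divergence of the hyperplane $V_{j-1}\subset V_j$.

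Represent its normal by a Gaussian vector with covariance $P_V-UU^\top$, against $P_V$ under the uniform law. The length of this vector contributes ${\rm KL}(\chi^2_{j-r}\|\chi_j^2)=O(1/j)$. Its covariance given $\mathcal F$ is $P_V-\mathbb E[UU^\top\mid\mathcal F]$, and $\mathbb E[UU^\top\mid\mathcal F]\succeq\bar U\bar U^\top$. The Gaussian maximum entropy property gives
$$D(n,j-1,\Lambda)-D(n,j,\Lambda)\ge\mathbb EJ(Q)-O(1/j),\tag{2}$$
where $Q$ is evaluated at $(n,j,\Lambda)$.

**Step 2: The lower bound.** Fix $\Omega\succeq0$. By (F3),
$$\partial_sD(n,j,s\Omega)=\tfrac n2\big(\mathbb E\operatorname{tr}\Omega Q+o(1)\big).$$
Let $s_j=(j-d+u)/n$, with $u$ uniform on $[0,\sqrt n]$. For $j=n,\dots,d+1$, move from $(j,s_j)$ to $(j,s_{j-1})$ and then to $(j-1,s_{j-1})$.

A uniform point of $[s_{j-1},s_j]$ has the law of $s_{j-1}$ up to $n^{-1/2}$ in total variation. On average, each such move therefore changes $D$ by at least
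$$\mathbb E[J(Q)-\tfrac12\operatorname{tr}\Omega Q]-o(1)\ge\tfrac12[\log\det(I+\Omega)-\operatorname{tr}\Omega]-o(1).$$
The initial value is $n[\frac\delta2\operatorname{tr}\Omega-I(Y;Y_{\delta\Omega}\mid T)+o(1)]$. The final value is $D(n,d,0)+O(\sqrt n)$. Thus $\liminf D(n,d,0)/n\ge\Phi_T(\delta\Omega)$.

**Step 3: Adding an observation.** Consider $k\asymp n$ rows and dimension $j\sim\kappa k$. Take $\Lambda=hI$ and average over $h$ uniform on $[0,n^{-1/2}]$. By (F3), the posterior covariance $C$ of the entries of $\mathbf Y$ satisfies $\mathbb E\|C\|_F^2=O(n^{3/2})$. For two posterior copies, each entry of $\mathbf Y^\top\mathbf Y'$ has conditional variance at most
$$\|C\|_F^2+2\|C\|_F\,\|\mathbb E[\mathbf Y\mid\mathcal F]\|_F^2=o_{\mathbb P}(n^2).$$
So the hypothesis of Lemma 4 holds.

After a row $(y,g)$ is added, the new space is the graph $\{(v,\langle c,v\rangle):v\in V\}$, where $c\in V$ solves $\mathbf Y^\top c=y$ and $\mathbf G^\top c=g$. Put $\mathbf G^\perp=(I-UU^\top)\mathbf G$. Given $(\mathbf Y,y)$, the vector $g-\mathbf G^\top US^{-1/2}y$ is independent of $\mathbf G^\perp$ and has law $N(0,\rho^2I)$, where $\rho^2=1+y^\top S^{-1}y$. Rotation invariance and the inverse Wishart law give
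$$c=US^{-1/2}y+\rho\,g^\perp/\sqrt{\chi^2_\ell},\qquad\ell=k-j+1.$$
Here $g^\perp$ is standard Gaussian on $V\ominus\operatorname{col}\mathbf Y$, and the chi-square variable is independent.

Set $\omega=\chi_\ell^2/\rho^2$ and $x=\sqrt\omega\,c$. Under the uniform law, $c=x/\sqrt\omega$ with independent $\omega\sim\chi_\ell^2$ and $x\sim N(0,P_V)$. Given $\mathbf Y$ and $T_{k+1}$, the likelihood ratio of $(\omega,x)$ is $f_S(\omega,U^\top x)$, where
$$f_S(\omega,w)=(2\pi)^{r/2}\big(1+|w|^2/\omega\big)^{\ell/2}\det(S/\omega)^{1/2}\,\nu_{T_{k+1}}\big((S/\omega)^{1/2}w\big).$$
Since $S/\omega\to I/\delta$, this converges in probability to $f(w)$, the density relative to $\gamma$ of $\sqrt\delta\,Y$ given $T_{k+1}$. By Scheffé's lemma it converges in $L^1$.

Also $\log f_S\le C+\frac\ell2y^\top S^{-1}y+\frac12\log\det(S/\omega)$. Thus $\mathbb Ef_S(\log_+f_S)^2$ is bounded, as is $\mathbb Ef(\log_+f)^2$. Jensen's inequality passes these bounds to conditional averages. We may therefore use Lemma 4 to pass to the limit in relative entropy.

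The new row of $\xi$ contributes at most $rh/2$. By data processing from $(\omega,x)$ to $c$,
$$\mathbb E_h[D(k+1,j,hI)-D(k,j,hI)]\le\mathbb E\Psi(Q)+o(1),\tag{3}$$
where
$$\Psi(Q)=\mathbb E\,{\rm KL}\big({\rm law}(\sqrt\delta\,Q^{1/2}Y+(I-Q)^{1/2}Z\mid T)\,\|\,\gamma\big).$$
The function $\Psi$ is bounded, by data processing. With $\Gamma=\delta Q(I-Q)^{-1}$, direct calculation gives
$$\Psi(Q)=-I(Y;Y_\Gamma\mid T)-\tfrac12\log\det(I-Q)-\tfrac\kappa2\operatorname{tr}Q.$$
Consequently $\Psi(Q)-\kappa J(Q)=\Phi_T(\Gamma)$.

**Step 4: The upper bound.** For $\epsilon n\le k\le n$, let $d_k=\lfloor d-\kappa(n-k)-u\rfloor$, with $u$ uniform on $[0,\sqrt n]$. Follow the path $(k,d_{k-1})\to(k,d_k)\to(k+1,d_k)$.

Let $\mathcal A_k$ be the event that $d_k$ takes neither of its two extreme values. It has probability $1-O(n^{-1/2})$. On it, $\mathbb P(d_{k-1}=d_k-1\mid d_k)=\kappa$. Since $D$ decreases with the dimension and increases with $h$, summing (2) and (3) gives
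$$D(n,d,0)\le C\epsilon n+o(n)+\sum_k\mathbb E\big[1_{\mathcal A_k}\,(\Psi-\kappa J)(Q_{k,d_k})\big].$$
Each summand is at most $\Phi_T^*$. Letting $\epsilon\to0$ proves the limit.

By Step 2, the nonnegative deficits $1_{\mathcal A_k}[\Phi_T^*-(\Psi-\kappa J)(Q_{k,d_k})]$ have average expectation $o(1)$ over $k\ge\alpha n$. By Step 3, so does $\|U^\top\bar U-Q\|$. Choose $(k,d_k,h)$ at which both are small. Uniqueness and coercivity give the second assertion. ∎

**Lemma 7 (Monotonicity).** *Let $\kappa<\kappa'$ and $\Theta\succeq\Theta'$. Any maximizers $\Gamma,\Gamma'$ of the corresponding objectives satisfy $\Gamma\succeq\Gamma'$. For fixed $\Theta$, the maximizer is unique for all but countably many $\kappa$.*

*Proof.* Put $\Omega_*=\Gamma/\delta$ and $E=\mathbb E\operatorname{Cov}(Y\mid Y_\Gamma,R)$. By (F3), optimality implies that $(I+\Omega_*)^{-1}-E$ is negative semidefinite and annihilates $\Omega_*$. It is nonnegative on $\ker\Omega_*$, because $E\preceq I$. Hence $E=(I+\Gamma/\delta)^{-1}$. Similarly $E'=(I+\Gamma'/\delta')^{-1}$.

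Define
$$F_\Theta(\Lambda)=\max_{\Omega\succeq0}\Big\{\tfrac{\delta'}2\log\det(I+\Omega)-I(Y;Y_{\Lambda+\delta'\Omega}\mid R)\Big\}.$$
Proposition 6 at ratio $\kappa'$ and the chain rule give
$$F_\Theta(\Lambda)-F_\Theta(\Lambda+svv^\top)=\lim\tfrac1nI\big(\mathbf Y;\sqrt s\,\mathbf Yv+Z\mid V,R,\mathbf Y\Lambda^{1/2}+\mathbf Z\big).$$
The right side decreases as $\Lambda$ and $\Theta$ increase.

At $\Lambda=(\delta-\delta')\Omega_*$, strict concavity of $\log\det$ and optimality of $\Gamma$ show that $\Omega_*$ is the unique maximizer in $F_\Theta(\Lambda)$. Compare $(\Lambda,\Theta)$ with $(0,\Theta')$, divide by $s$, and let $s\downarrow0$. The envelope theorem yields $v^\top Ev\le v^\top E'v$. Thus $\Gamma/\delta\succeq\Gamma'/\delta'$, and so $\Gamma\succeq\Gamma'$.

Finally, the intervals spanned by $v^\top\Gamma v$ over the maximizers have disjoint interiors as $\kappa$ varies. Finitely many $v$ determine $\Gamma$, which proves the last assertion. ∎

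We next write out the reference posterior with side channel $R_i=t_{z_i}+Z_i'$. Let $\rho_a=dN(m_a,S_a)/d\gamma$. Let $\lambda_V$ be the law of $US^{1/2}$, where $U$ is a uniform frame in $V$ and $S$ is an independent Wishart matrix with $n$ degrees of freedom. This is the law of a standard Gaussian $\mathbf Y$ given $V$. Put $\mathbf t=(t_{z_i})_{i\le n}$ and
$$q_z(V,R)=e^{\langle\mathbf t,R\rangle-|\mathbf t|^2/2}\int\prod_i\rho_{z_i}(Y_i)\,\lambda_V(d\mathbf Y).\tag{4}$$
The integral is the density of $V$ given $z$. The posterior $\Pi_{V,R}$ of $(z,\mathbf Y)$ is obtained by multiplying the measure in (4) by $\prod_i\pi_{z_i}$ and normalizing.

**Lemma 8 (Stability).** *Suppose $\|P_V-P_{V'}\|+n^{-1}\sum_i|R_i-R_i'|\le\epsilon$, with $\epsilon$ small. Then $|\log q_z(V,R)-\log q_z(V',R')|\le C\epsilon n$ for every $z$. After a rotation within $C\epsilon$ of the identity, the two posteriors have density ratio at most $e^{C\epsilon n}$ on $\{\|\mathbf Y\|_F^2\le2rn\}$.*

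*Proof.* Such a rotation carries $V$ to $V'$ and $\lambda_V$ to $\lambda_{V'}$. Each $\log\rho_a$ is quadratic, so the logarithm of the weight in (4) changes by at most $C\epsilon(n+\|\mathbf Y\|_F^2)$.

The measure $e^{\|\mathbf Y\|_F^2/2}\lambda_V$ is homogeneous of degree $nr$. Relative to it, $\prod_i\rho_{z_i}\,\lambda_V$ has density between $C^{-n}e^{-C\|\mathbf Y\|_F^2}$ and $C^ne^{-2c\|\mathbf Y\|_F^2}$. After normalization, scaling gives $\mathbb Ee^{c\|\mathbf Y\|_F^2}\le C^n$, uniformly in $z$ and $V$. Jensen's inequality then gives $\mathbb Ee^{C\epsilon\|\mathbf Y\|_F^2}\le e^{C'\epsilon n}$. Both claims follow. ∎

Let $T$ be a further label channel, and let $\Phi_z$ be the objective when the label is revealed. Proposition 6, applied to $(R,T)$ and to the revealed label, gives
$$\tfrac1nH(z\mid V,R,T)\to\mathsf H(T):=\max_\Gamma\{H(z_1\mid Y_\Gamma,R,T)+\Phi_z(\Gamma)\}-\Phi_z^*.\tag{5}$$
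For trivial $T$, the maximizers in (5) are those of $\Phi$.

**Lemma 9 (Entropy determines accuracy).** *Given $\eta>0$, there are a label channel $T^\circ$, a number $\alpha\le1-\mathcal E(\kappa,\Theta)+\eta$, and $\epsilon>0$ with the following property. Suppose data $\mathcal D_n$ satisfy*
$$\limsup\big|n^{-1}H(z\mid\mathcal D_n,T)-\mathsf H(T)\big|\le\epsilon$$
*for every label channel $T$. Then the Bayes accuracy for $z_i$ from $(\mathcal D_n,T^\circ)$, averaged over $i$, is eventually within $\eta$ of $\alpha$.*

*Proof.* Let $h_2$ be binary entropy. For $w\in(0,1)^K$ and a probability vector $\mu$, put
$$\phi_w(\mu)=h_2(\langle\mu,w\rangle)-\sum_a\mu_ah_2(w_a).$$
Differentiating at constant vectors $w$ shows that the closed span of these functions and the affine functions contains every power $\langle\mu,v\rangle^k$. So $\max_a\mu_a$ is uniformly within $\eta/4$ of an affine function plus a linear combination of finitely many $\phi_{w_k}$.

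Let $T_s$ give each row, for each $k$, a Poisson$(s_k)$ number of independent Bernoulli$(w_k(z_i))$ observations. If $\mu_i$ is the posterior of $z_i$, then
$$\partial_{s_k}n^{-1}H(z\mid\mathcal D_n,T_s)=-n^{-1}\sum_i\mathbb E\phi_{w_k}(\mu_i).$$
Since $\phi_w$ is concave, this entropy is convex in each $s_k$.

The function $s\mapsto\mathsf H(T_s)$ is Lipschitz. Choose a small positive $s$ at which it is differentiable, and set $T^\circ=T_s$. By the envelope theorem, its partial derivatives are $-\mathbb E\phi_{w_k}(\mu)$. Here $\mu$ is the posterior from $(Y_\Gamma,R,T_s)$ for a maximizer $\Gamma$ of (5). Put $\alpha=\mathbb E\max_a\mu_a$. As $s\to0$, these maximizers approach $\arg\max\Phi$, which gives the bound on $\alpha$.

Convexity places the finite-$n$ derivatives between difference quotients. For small $\epsilon$, they are therefore as close as desired to the limiting derivatives. The affine terms agree, since every posterior has mean $\pi$. ∎

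### A.3 The leverage channel

A *flag* is a chain $F=(F_1\subset\dots\subset F_d=V)$ in $\mathbb R^n$ with $\dim F_j=j$. Write $P_j=P_{F_j}$, with $P_0=0$. The flag of a matrix consists of the spans of its initial columns. By the QR factorization of $A^\top$, the flag of $\mathbf XA^\top$ is that of $\mathbf XO$ for an orthogonal $O$.

Fix $L\ge1$ and put
$$j_l=\lfloor ld/L\rfloor,\qquad u_l=j_l/n,\qquad v_l=(1-u_l)^{-1}-(1-u_{l-1})^{-1}.$$
Let $\operatorname{tr}_l$ be the trace over the block of indices $(j_{l-1},j_l]$. For $1\le l\le L$, define
$$R_{il}=\sqrt{\frac n{2v_l}}\left[\frac{(P^\perp_{j_{l-1}})_{ii}}{1-u_{l-1}}-\frac{(P^\perp_{j_l})_{ii}}{1-u_l}\right],\qquad
t_{al}=\frac{\operatorname{tr}_l(O^\top B_aO)}{\sqrt{2nv_l}}.\tag{6}$$
The vectors $t_a$ are bounded. We work along subsequences on which they converge, and also write $t_a$ for the limits.

**Lemma 10 (Decoupling).** *For any sequence $O$, a sample $\mathbf X$ from $P_d$ can be coupled with a reference matrix $\mathbf X^0$ and a side channel $R_i^0=t_{z_i}+N_i^0$, having the same labels, so that*
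$$\|\mathbf X-\mathbf X^0\|=o_{\mathbb P}(\sqrt n),\qquad\sum_i|R_i(\mathbf XO)-R_i^0|=o_{\mathbb P}(n).$$
*The $N_i^0$ are independent standard Gaussian vectors, independent of $(z,\mathbf X^0)$.*

*Proof.* Write $X_i=\mu_{z_i}+(I+C_{z_i})G_i$, where $C_a=\Sigma_a^{1/2}-I$. In this proof $\mathbf G$ is a standard Gaussian $n\times d$ matrix. Note that $\|C_a\|_F=O(1)$.

**Step 1: The shift.** Fix $j=j_l$ and $u=j/n$. Let $X$ and $G$ be the first $j$ columns of $\mathbf XO$ and $\mathbf GO$, with projections $P'$ and $P$. The difference $\Delta=X-G$ has $\|\Delta\|_F^2=O_{\mathbb P}(n)$. The identity
$$P'-P=P^\perp\Delta X^++(P'^\perp\Delta G^+)^\top$$
and (F1) show that $P'-P$ equals $P^\perp\Delta G^+$ plus its transpose, up to trace norm $O_{\mathbb P}(1)$.

Let $D_a$ select the rows with label $a$, and let $G'$ be the remaining columns of $\mathbf GO$. Let $C_a'$ and $C_a''$ be the top-left and bottom-left blocks of $O^\top C_aO$. Then
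$$\Delta=(\text{mean terms})+\sum_aD_aG'C_a''+\sum_aD_aGC_a'.$$
We evaluate the diagonal of $P^\perp\Delta G^+$ up to $O_{\mathbb P}(1)$ in $\ell^1$.

- The mean terms contribute a matrix of bounded rank and norm.
- Given $G$, the second sum contributes centered Gaussian entries whose variances sum to $O(1/n)$.
- For the third sum, use the right rotation invariance of $G$ and (F2). Replacing $C_a'$ by $(\operatorname{tr}C_a'/j)I$ changes each diagonal entry by $O(1/n)$ in root mean square, on the event in (F1).

Let $\beta_a$ be the sum of the first $j$ diagonal entries of $O^\top B_aO$. Then $2\operatorname{tr}C_a'=\beta_a+O(1)$. Put $\epsilon_i=\beta_{z_i}/j=O(n^{-1/2})$. To the stated accuracy, $(P'-P)_{ii}$ equals
$$\epsilon_iP_{ii}(1-P_{ii})-\sum_{k\ne i}P_{ik}^2\epsilon_k.$$
The vector $(P_{ik})_{k\ne i}$ is spherically symmetric with norm at most one, and $n^{-1}\sum_k\epsilon_k$ is $O(1/n)$ in $L^2$. So the last sum is $O(1/n)$ in $L^2$. Also $P_{ii}-u=O(n^{-1/2})$ in $L^2$. The shift is therefore $(1-u)\beta_{z_i}/n$, and (6) gives
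$$\sum_i|R_i(\mathbf XO)-R_i(\mathbf GO)-t_{z_i}|=o_{\mathbb P}(n).$$

**Step 2: Independence.** Let $\tilde R=R(\mathbf GO)+n^{-1/4}N$, with $N$ an independent standard Gaussian array. Apply Lemma 5, with the operator norm, to the law of $\mathbf G$ given $\tilde R$. Its potential has gradient $-n^{1/4}\nabla_{\mathbf G}\langle N,R\rangle$. For diagonal $D$,
$$\nabla_G\operatorname{tr}(DP)=2P^\perp D(G^+)^\top.$$
The gradient of the potential thus has expected norm $O(n^{1/4}\sqrt{\log n})$. We obtain a standard Gaussian $\mathbf G^0$, independent of $(\tilde R,z)$, with $\mathbb E\|\mathbf G-\mathbf G^0\|=o(\sqrt n)$. Set
$$X_i^0=(m_{z_i},0)+(S_{z_i}^{1/2}\oplus I)G_i^0.$$
Assumption 1(ii) gives the first claim.

**Step 3: Gaussianity.** For the flag of $\mathbf GO$, the numbers $(P_j)_{ii}$ are partial sums of squares along row $i$ of a Haar matrix. Generate two such rows from Gaussian vectors by Gram–Schmidt. The central limit theorem shows that the finite-dimensional laws of $\sqrt{n/2}\,((P_{\lfloor un\rfloor})_{ii}-u)$ converge to those of two independent Brownian bridges.

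A bridge divided by $1-u$ is Brownian motion at time $u/(1-u)$. So two rows of $\tilde R$ converge to independent $N(0,I_L)$ vectors, and their second moments are bounded. The empirical law of the rows therefore converges to $\gamma$ in Wasserstein distance $W_1$.

Match these rows optimally to an independent Gaussian sample. Since $\tilde R$ is exchangeable, the reordered sample $N^0$ still has independent Gaussian rows. It is independent of $(z,\mathbf G^0)$. ∎

Let $\mathbb U$ be the uniform law on flags, and write $q_z(F)=q_z(V,R(F))$.

**Lemma 11 (Normalization).** *Uniformly in $z$, $\int q_z\,d\mathbb U\le e^{o(n)}$.*

*Proof.* The integral in (4) tilts $\mathbb U$ to the law of a uniform flag inside the reference space. This flag can be obtained from a $\mathbb U$-distributed one by a rotation that moves at most $2r$ dimensions: rotate the span of a standard Gaussian $\mathbf Y$ onto the actual one. This changes $\langle\mathbf t,R\rangle$ by $O(\sqrt n)$. It remains to prove
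$$\mathbb E_{\mathbb U}e^{\langle\mathbf t,R\rangle}\le e^{|\mathbf t|^2/2+o(n)}.$$
Since $\sum_iR_i=0$, we may center $\mathbf t$, which reduces its norm. Put $D_l=\operatorname{diag}(\mathbf t_{\cdot l})$, and let $f_j$ be a unit vector spanning $F_j\ominus F_{j-1}$. Then $\langle\mathbf t,R\rangle=\sum_j\xi_j$, where for $j$ in block $l$,
$$\xi_j=\sqrt{\frac n{2v_l}}\,\frac n{n-j}\Big[f_j^\top D_lf_j-\frac{\operatorname{tr}D_lP_{j-1}^\perp}{n-j+1}\Big].$$
For $f$ uniform on $S^{k-1}$ and $M$ traceless with $\|M\|<1/2$, Jensen's inequality gives
$$\mathbb Ee^{kf^\top Mf}\le\mathbb Ee^{Z^\top MZ}\le\exp\frac{\|M\|_F^2}{1-2\|M\|}.$$
Hence
$$\log\mathbb E[e^{\xi_j}\mid F_1,\dots,F_{j-1}]\le(1+o(1))\frac{\|P_{j-1}^\perp D_lP_{j-1}^\perp\|_F^2}{2nv_l(1-j/n)^4}.$$
On the event (1) for all $j$, these bounds sum to at most $|\mathbf t|^2/2+C\epsilon n$. The exponential martingale gives the claim on that event. Its complement has probability $e^{-cn^2}$, while $|\langle\mathbf t,R\rangle|\le Cn^{3/2}$ always. ∎

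### A.4 Proof of Theorems 1 and 2 (Lower Bounds)

Lemma 7 shows that $\mathcal M$ and $\mathcal M^{\rm inv}$ are nondecreasing, since the matrices defining them decrease with $\kappa$.

Take $b=0$, and append a small fixed proportion of test points to the sample. In this subsection $n$ and $\kappa$ refer to the enlarged sample. We prove the lower bounds $\mathcal M(\kappa)$ and $\mathcal M^{\rm inv}(\kappa)$. Letting the test proportion vanish then gives the left limits in the theorems.

**Step 1: Reduction to flags.** Given a prior on $A$, multiply $A^\top$ on the right by an independent upper triangular matrix. The triangular group is amenable. By Reiter's property, it carries probability densities whose total variation distance from each fixed left translate tends to zero (Bondar and Milnes, 1981). Along these densities, the triangular factor of the data becomes independent of the flag and the labels. It therefore suffices to bound the accuracy obtainable from the flag $F$.

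**Step 2: The prior.** Fix $\Theta\in\mathcal S(\kappa)$ and choose $O$ with $\Theta_d(O,\kappa)\to\Theta$. Fix $L$ and define $t_a$ by (6). The sum of $(1-j/n)^{-2}$ over block $l$ is asymptotic to $nv_l$. By Cauchy–Schwarz, the Gram matrix $\Theta_L$ of the $t_a$ satisfies $\Theta_L\preceq\Theta$.

Intersect the flag of $O$ with the span of the last $p$ coordinates, and choose an orthonormal basis adapted to the resulting flag. Partial traces change by $O(1)$. Rotate each of the $L$ blocks of this basis by an independent Haar rotation. In the resulting coordinates, write the data as $(\mathbf Y,g_1,\dots,g_p)$.

Fix a small $\epsilon>0$. Our prior presents the columns
$$x_j=g_j+\mathbf Y\zeta_j\quad(1\le j\le p),$$
followed by $\mathbf Y\mathbf Z_0$, where $\mathbf Z_0$ is a standard Gaussian $r\times r$ matrix. The $\zeta_j\sim N(0,s_jI_r)$ are independent, with
$$s_j=\frac{\kappa\delta}{n(\kappa-j/n)^2}\ \text{ for }j\le(1-\epsilon)d,\qquad s_j=0\ \text{ otherwise}.$$
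This again changes partial traces by $O(1)$. So Lemma 10 applies, conditionally on $A$, with the same limits $t_a$.

Condition on the labels and call the resulting law $\mathbb P$. Let $\mathbb P_3$ be the law of a uniform flag inside the reference space. We shall prove that, whp,
$$\log\frac{d\mathbb P}{d\mathbb P_3}(F)\le\frac12|\mathbf t|^2+\epsilon' n,\qquad\epsilon'=C\big(L^{-1}+\epsilon\log(1/\epsilon)\big).\tag{7}$$

**Step 3: Hiding all but the block traces.** Let $\mathbb P_1$ be the law in which $\mathbf Y$ has its reference distribution and the $g_j\sim N(0,I+E_j)$ are independent of it and of each other. Here $E_j$ is diagonal, and its $i$th entry is the average diagonal entry of $\Sigma_{z_i}-I$ over the block containing $j$. Thus $\|E_j\|=O(n^{-1/2})$. We claim that
$${\rm KL}(\mathbb P\|\mathbb P_1)=o(n).\tag{8}$$

First replace the means, and the first $r$ rows and columns of each covariance, by their limits. This costs $o(n)$ in divergence, because the covariance changes have bounded rank and vanishing norm. Call the new law $\mathbb P'$.

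Standardize by the block averages, which commute with block rotations. The remaining covariance perturbations $M_a$ have zero block traces, with $\|M_a\|_F=O(1)$ and $\|M_a\|=o(1)$. For a Haar block rotation $W$, Gaussian integration gives
$$1+\chi^2(\mathbb P'\|\mathbb P_1)=\mathbb E_W\prod_i\det(I-M_{z_i}WM_{z_i}W^\top)^{-1/2}.$$
The logarithm of the product is $\frac12\sum_i\operatorname{tr}(M_{z_i}WM_{z_i}W^\top)+o(n)$, uniformly in $W$. The sum has mean zero and Lipschitz constant $o(n)$. By (F2), the expectation is $e^{o(n)}$. Now (8) follows from the Donsker–Varadhan bound
$${\rm KL}(\mathbb P\|\mathbb P_1)\le2\,{\rm KL}(\mathbb P\|\mathbb P')+\log\big(1+\chi^2(\mathbb P'\|\mathbb P_1)\big).$$

**Step 4: The cost of the block traces.** Put $\bar x_j=P_{j-1}^\perp x_j$. By (F4), we may enlarge the observation to include $\mathbf Y$ and $\bar x_1,\dots,\bar x_p$. Under $\mathbb P_1$, given $\mathbf Y$ and the past,
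$$\bar x_j\sim N\big(0,P_{j-1}^\perp(I+E_j+s_j\mathbf Y\mathbf Y^\top)P_{j-1}^\perp\big).$$
Let $\mathbb P_2$ be the same law with $E_j=0$, and let $\mathcal L_j$ be the conditional likelihood ratio of $\mathbb P_1$ to $\mathbb P_2$ at step $j$. For fixed $s>0$, Gaussian integration gives
$$\log\mathbb E_1[\mathcal L_j^s\mid\text{past}]\le(1+o(1))\frac{s(1+s)}4\|P_{j-1}^\perp E_jP_{j-1}^\perp\|_F^2.$$
The associated exponential martingale exceeds $e^{s^2n}$ with $\mathbb P_1$-probability at most $e^{-s^2n}$. By (8), this event is negligible under $\mathbb P$.

By Assumption 1(ii) and (F1), the $P_j$ differ from uniform projections by terms of bounded rank and terms of norm $o_{\mathbb P}(1)$. Apply (1) to $\sqrt nE_j$, whose trace is $o_{\mathbb P}(n)$, and let $s\downarrow0$. This yields
$$\log\frac{d\mathbb P_1}{d\mathbb P_2}\le\frac14\sum_j(1-j/n)^2\|E_j\|_F^2+o_{\mathbb P}(n)\le\frac12|\mathbf t|^2+\frac{Cn}L+o_{\mathbb P}(n).\tag{9}$$

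**Step 5: Hiding the outlying directions.** Split $\bar x_j=(w_j,y_j)$ into its components in and orthogonal to $\operatorname{col}(P_{j-1}^\perp\mathbf Y)$. Under $\mathbb P_2$ they are conditionally independent. The vector $y_j$ is standard Gaussian, and in suitable orthonormal coordinates $w_j\sim N(0,C_j)$, where
$$C_j=I+s_j\mathbf Y^\top P_{j-1}^\perp\mathbf Y.$$
Under $\mathbb P_3$, the next direction is uniform in $V\ominus F_{j-1}$, which has dimension $k_j=d-j+1$. It can be generated with the same law for $y_j$ and with $w_j=|y_j|Z/\sqrt{\chi^2_{k_j-r}}$. The multivariate $t$ density shows that step $j$ contributes at most
$$\frac r2\log\frac{|y_j|^2}{k_j}-\frac12\log\det C_j+\frac12w_j^\top\Big(\frac{k_j}{|y_j|^2}I-C_j^{-1}\Big)w_j+O(1/k_j)\tag{10}$$
to $\log(d\mathbb P_2/d\mathbb P_3)$.

Gaussian tail bounds under $\mathbb P_1$, transferred by (8), give
$$\max_j\big||y_j|^2/(n-j)-1\big|=o_{\mathbb P}(1),\qquad\sum_j|w_j|^2=O_{\mathbb P}(n).$$

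To find the limit of $C_j$, (F1) lets us replace the data by reference data. Write $(x_1,\dots,x_j)=\mathbf Y\Xi+G^\perp$, with $G^\perp$ orthogonal to $\mathbf Y$. Woodbury's identity gives
$$(\mathbf Y^\top P_j^\perp\mathbf Y)^{-1}=S^{-1}+\Xi(G^{\perp\top}G^\perp)^{-1}\Xi^\top.$$
Suppose $j/n\to u$, and put $\sigma(u)=\lim\sum_{k\le j}s_k$. Then $\Xi\Xi^\top\to(u+\sigma(u))I$, while $G^{\perp\top}G^\perp$ is an independent Wishart matrix. Hence
$$n^{-1}\mathbf Y^\top P_j^\perp\mathbf Y\to\frac{1-u}{1+\sigma(u)}\,I.$$
The convergence is uniform in $j$, by monotonicity.

For $u\le(1-\epsilon)\kappa$, our choice of $s_j$ gives $1+\sigma(u)=\kappa(1-u)/(\kappa-u)$. Thus $C_j$ and $(|y_j|^2/k_j)I$ have the same limit, namely $\frac{1-u}{\kappa-u}I$. These terms of (10) sum to $o_{\mathbb P}(n)$.

For the remaining $j$, we have $C_j=I$ and $k_j\le|y_j|^2\le2n$ whp. Their terms sum to at most $C\epsilon\log(1/\epsilon)\,n$.

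Finally, $P_p^\perp\mathbf Y$ has bounded condition number whp. Rescale it to have norm one, which does not affect the flag. The Gaussian density of $P_p^\perp\mathbf Y\mathbf Z_0$ is then at most a constant times the standard one. So the last $r$ steps contribute $O_{\mathbb P}(1)$. Together with (8) and (9), this proves (7).

**Step 6: From likelihood to accuracy.** Lemma 10 gives $\langle\mathbf t,R\rangle=|\mathbf t|^2+o_{\mathbb P}(n)$. Thus (7) implies that, whp,
$$\frac{d\mathbb P(F\mid z)}{d\mathbb U}\le e^{2\epsilon'n}q_z(F).\tag{11}$$
For any label channel $T$, let $q(z\mid F,T)$ be the posterior computed with $q_z$ as the likelihood of $F$. Lemma 11 and (F4) give a lower bound on the ratio of the true marginal density of $(F,T)$ to the one computed from $q_z$. With (11), this shows that whp
$$\log\frac{\mathbb P(z\mid F,T)}{q(z\mid F,T)}\le3\epsilon'n.$$
By Markov's inequality, the same quantity is at least $-o_{\mathbb P}(n)$.

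By Lemmas 8 and 10, $\log q(z\mid F,T)$ is within $o_{\mathbb P}(n)$ of the log posterior in the reference experiment. In both experiments the true log posterior divided by $n$ is uniformly integrable, because $z$ takes $K^n$ values. The two conditional entropies therefore differ by at most $(3\epsilon'+o(1))n$.

Give the observer an additional independent Gaussian label channel with Gram matrix $\Theta-\Theta_L$. For small $\epsilon'$, Lemma 9 now applies with $\Theta$. It also applies after revealing the permutation that best matches the rule's predictions on the test points, since this costs at most $\log K!$ in entropy.

Without the permutation, all rows have the same Bayes accuracy, by exchangeability. Revealing it cannot lower any row's accuracy, and it raises the average by at most $2\eta$. The average accuracy on the test rows is consequently at most $1-\mathcal E(\kappa,\Theta)+C\eta$, where $C$ depends only on the test proportion. This bounds one minus the rule's risk. Let $\eta\downarrow0$ and take the supremum over $\Theta$.

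**Step 7: Invariant rules.** Their predictions depend only on $V$. Take $L=1$, so that the $t_a$ have Gram matrix $\frac\delta2\tau\tau^\top$. Step 3 applies, with a single matrix $E$.

Let $\tilde E$ be its compression to $(\operatorname{col}\mathbf Y)^\perp$, and let $W$ be an orthonormal basis of $V\ominus\operatorname{col}\mathbf Y$. Given $\mathbf Y$, the density of $V$ under $\mathbb P_1$ relative to the reference law is the matrix angular Gaussian density (Chikuse, 1990),
$$\det(I+\tilde E)^{-p/2}\det\big(W^\top(I+\tilde E)^{-1}W\big)^{-(n-r)/2}.$$
Since $\|E\|=O(n^{-1/2})$, its logarithm is
$$\frac n2\operatorname{tr}E\Big(P_V-\frac dnI\Big)+\frac d4\|E\|_F^2-\frac n2\operatorname{tr}E^2P_V+\frac n4\|P_VEP_V\|_F^2+O(\sqrt n).$$
As in Step 4, the quadratic terms sum to $-\frac14n\kappa\delta\|E\|_F^2+o_{\mathbb P}(n)$. The whole expression is therefore $\langle\mathbf t,R\rangle-\frac12|\mathbf t|^2+o_{\mathbb P}(n)$. This proves (11) for $V$, and Step 6 applies unchanged. ∎

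### A.5 Proof of Theorems 1 and 2 (Upper Bounds)

Fix $\kappa<\kappa_1<\kappa_2<1$. Use $n_1\sim d/\kappa_1$ observations for training, two more for centering, and the rest for validation. We construct rules whose limiting worst-case risk is arbitrarily close to being at most $\mathcal M(\kappa_2)$. It suffices to consider an arbitrary sequence $(A,b)$, along subsequences on which the $t_a$ of (6), computed with $n_1$, converge. Let $\Theta_1$ be their Gram matrix.

**Step 1: Choosing $L$.** By (F2), suitable block rotations make the diagonals of all $O^\top B_aO$ constant on blocks, up to $o(1)$ in Euclidean norm. At ratio $\kappa_2$, this produces a limit $\Theta_2\in\mathcal S(\kappa_2)$.

Both $\Theta_1$ and $\Theta_2$ are weighted sums of the same rank-one matrices of block traces. For a block with midpoint $s\ge1/(2L)$, their respective weights are
$$(1-\kappa_1s)^2-\frac{\kappa_1^2}{4L^2}\qquad\text{and}\qquad(1-\kappa_2s)^2+\frac{\kappa_2^2}{12L^2}.$$
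Fix $L$ so large that the first always exceeds the second. Then $\Theta_1\succeq\Theta_2$.

By Lemma 7, there is $\kappa'\in(\kappa_1,\kappa_2)$ at which the objective for $\Theta_1$ has a unique maximizer $\Gamma$, and
$$e(\Gamma,\Theta_1)\le\mathcal E(\kappa_2,\Theta_2)\le\mathcal M(\kappa_2).\tag{12}$$
For Theorem 2, take $L=1$. Then (12) holds with $\mathcal M^{\rm inv}$, and the rule below is invariant.

**Step 2: Centering.** Subtract $\bar X-(X'-X'')/\sqrt{2n_1}$ from every point, where $\bar X$ is the training mean and $X',X''$ are the two extra observations. This removes $b$.

Applied to the Gaussian vectors $G_i$ of Lemma 10, this operation yields independent standard Gaussian training vectors again. Since $\|C_a\|_F=O(1)$, the centered training matrix differs from an independent sample from $P_d$ by a matrix of rank at most $K$ and norm $O_{\mathbb P}(1)$. So Lemma 10 still applies. New points are shifted by a vector of norm $O_{\mathbb P}(1)$.

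**Step 3: A list of projections.** Fix a large integer $\ell$. Run through all $n'\le n_1$, all $d\le d'<n'$, and all $(t_a)$ in a $1/n$-net of a bounded set. There are polynomially many choices. For each one:

1. Keep the first $n'$ training rows and their statistics $R_i$.
2. Append $d'-d$ independent Gaussian columns, obtaining $\tilde{\mathbf X}$ with column space $V$.
3. Draw $\lceil e^{n/\ell^2}\rceil$ samples of $\mathbf Y$ from $\Pi_{V,R}$.
4. For every average $\bar{\mathbf Y}$ of $\ell$ of them, put $W=\tilde{\mathbf X}^+\bar{\mathbf Y}$ on the list.

The list has size at most $e^{2n/\ell}$ for large $n$. A new point, padded with fresh noise to $\tilde x$, is mapped to $W^\top\tilde x$. This statistic does not depend on $A$ except through the $R_i$, so we analyze it in standardized coordinates.

Take $(n',d',h)$ from Proposition 6 at ratio $\kappa'$, with $n'\le n_1$ close enough to $n_1$ that $d'\ge d$. Let $M$ be the posterior mean of $\mathbf Y$ in the coupled reference experiment, including $\xi$.

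The information in $\xi$ is $O(\sqrt n)$. By (F4) and Lemmas 8 and 10, after a rotation tending to the identity, our $\Pi_{V,R}$ at the nearest net point dominates $e^{-o(n)}$ times that reference posterior on a set of posterior mass $1-o(1)$. Rejection sampling therefore finds among our draws $\ell$ independent reference posterior samples, up to $o(1)$ in total variation. By Chebyshev's inequality, some average satisfies
$$\|\bar{\mathbf Y}-M\|_F\le2\ell^{-1/4}\sqrt n$$
with probability at least $1-C\ell^{-1/2}-o(1)$. By (F1), its $W$ is within $C\ell^{-1/4}$ of the solution of $M=\mathbf YW_Y+\mathbf GW_G$ in the reference experiment.

Put $Q=\Gamma(\delta'I+\Gamma)^{-1}$, and let $\perp$ denote projection off $\operatorname{col}\mathbf Y$. Proposition 6 gives $M^{\perp\top}M^\perp/n'\to Q-Q^2$. Given $\mathbf Y$ and the reference observations, $\mathbf G^\perp\mathbf G^{\perp\top}$ is Wishart on $V\ominus\operatorname{col}\mathbf Y$ with $n'-r$ degrees of freedom, and $\mathbf Y^\top\mathbf G$ is independent of $\mathbf G^\perp$. Since $M^\perp=\mathbf G^\perp W_G$, it follows that
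$$W_G^\top W_G\to Q(I-Q)/\delta',\qquad W_Y\to Q.$$
On a new point, this projection is asymptotically $QY+(Q(I-Q)/\delta')^{1/2}Z$, up to an offset. Add $\sqrt\eta\,Z''$, with $Z''$ fresh Gaussian noise, and multiply by $(Q(I-Q)/\delta'+\eta I)^{-1/2}$. As $\eta\downarrow0$, the result approaches $Y_\Gamma$ uniformly over bounded $\Gamma$.

**Step 4: Leverage of a new point.** Let $R(x)$ be the statistic (6) of $x$ when it is appended to the training sample. Its entries are linear combinations of terms $\sqrt n/(1+x^\top H_jx)$, where $H_j$ is an inverse Gram matrix with $\|H_j\|=O_{\mathbb P}(1/n)$.

By Lemma 10 and exchangeability, two appended points have asymptotically independent statistics, with class laws $N(t_a,I)$. Deleting one changes the statistic of the other by $O_{\mathbb P}(n^{-1/2})$, by the rank-one inverse formula. So the class laws of $R(x)$, conditional on the training data, converge in probability to $N(t_a,I)$.

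A bounded shift of $x$ changes $R(x)$ by $O_{\mathbb P}(n^{-1/2})$. So does resampling $r$ of its Gaussian coordinates, uniformly over the choice of orthonormal coordinates. Within each class, $R(x)$ is therefore asymptotically independent of $W^\top\tilde x$, uniformly in $W$.

**Step 5: Selection without labels.** Call the law of $(Y_{\Gamma'},t_z'+Z')$ a *target* if $\Gamma'$ and $t'$ lie in a fixed large ball and its Bayes error is at most $\mathcal M(\kappa_2)$. The targets form a compact family.

Choose a target, a listed $W$, and an affine map $\psi:\mathbb R^{2r}\to\mathbb R^r$ that nearly minimize the largest discrepancy over half-spaces between the target and the validation law of
$$\big(\psi(W^\top\tilde x,Z''),\,R(x)\big).$$
The VC inequality and a union bound make the sampling error at most $C\ell^{-1/2}$ whp, uniformly over these choices. By (12) and Steps 3 and 4, the selected population discrepancy tends to zero in probability as $d\to\infty$ and then $\ell\to\infty$.

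Along any sequence on which this discrepancy vanishes, the class laws of the selected statistic are tight. By Step 4, their subsequential limits are Gaussian, and the mixture of these limits is a target. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968). By Assumption 1(iv), a weight-preserving permutation matches the limiting class laws to those of the target.

Classify with probabilities proportional to $e^{\beta\mu_a}$, where $\mu$ is the label posterior under the selected target. This rule is jointly continuous in the statistic and the target. Under the target, it exceeds the Bayes error by at most $(\log K)/\beta$. Letting $\ell\to\infty$, then $\beta\to\infty$, and then $\kappa_2\downarrow\kappa$ proves both upper bounds.

If $\tau=0$, a Haar basis and (F2) give $0\in\mathcal S(\kappa)$. Hence $\mathcal M\ge\mathcal M^{\rm inv}$. Since $\mathcal R_{n,d}\le\mathcal R_{n,d}^{\rm inv}$, the limits agree at common continuity points. ∎

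### A.6 Proof of Corollary 3 and the Examples

By the Schur–Horn theorem, $\mathcal P_d$ is the set of diagonals of $O^\top(\Sigma_1-\Sigma_2)O$. So $\theta$ is the smallest signal strength in $\mathcal S(\kappa)$. Lemma 7 gives
$$\mathcal M(\kappa-)\le\mathcal E(\kappa,\theta)\le\mathcal M(\kappa),$$
which proves the minimax formula. The invariant formula is Theorem 2.

Every $\beta\in\mathcal P_d$ has $\sum_j\beta_j=(\tau_*+o(1))\sqrt d$, and so does $\beta^*$. Expanding the square gives
$$\frac12\sum_j(1-\kappa j/d)^2\beta_j^2=\frac{\delta\tau_*^2}2+\frac12\sum_j(1-\kappa j/d)^2(\beta_j-\beta_j^*)^2+o(1).$$
This proves the comparison and the equality criterion.

In the scale example, $Y$ is independent of $z$ and $\mathcal P_d$ is a single point. The constant is $\int_0^1(1-\kappa s)^2ds=1-\kappa+\kappa^2/3$.

In the location example, $\Theta=0$ and $Y\sim\frac12N(1/\sqrt5,4/5)+\frac12N(-1/\sqrt5,4/5)$. Put $q=\Gamma/(1+\Gamma)$. Mehler's formula shows that the chi-square divergence of $Y_\Gamma/\sqrt{1+\Gamma}$ from $\gamma$ is $\chi(q/5)$, where
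$$\chi(u)=\frac{e^{u/(1+u)}+e^{-u/(1-u)}}{2\sqrt{1-u^2}}-1.$$
This power series has nonnegative coefficients and starts at $u^4$. Hence $\chi(q/5)\le q^4\chi(1/5)\le2.91\times10^{-4}q^4$.

Also $\partial_\delta[\frac\delta2\log(1+\Gamma/\delta)]=J(\Gamma/(\delta+\Gamma))\ge J(q)\ge\frac{13}{24}q^4$. Integrating from $\delta$ to $1$ yields
$$\Phi(\Gamma)\le\Big(2.91\times10^{-4}-\frac{13}{24}\kappa\Big)q^4.$$
Thus $0$ is the only maximizer for $\kappa\ge1/1850$, and $\mathcal M=1/2$ on that range. ∎
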